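\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm i}
\newcommand{\bb}{\boldsymbol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Joint Asymptotic Normality of Fractal Index Estimators\\ without Differentiability of the Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fractal indices of a multivariate stationary Gaussian process are defined by expansions of the marginal covariances at the origin. The joint central limit theorem of Zhou and Xiao for their increment-based estimators also needs the fourth derivatives of the marginal and cross covariances.

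We remove this requirement. Computed on a data-driven initial segment of the sample and studentized, the estimators are jointly asymptotically normal under the marginal expansions alone, uniformly over all symmetric cross covariances. Under the conditions of Zhou and Xiao the segment is the whole sample with probability tending to one, so their theorem is a special case. We also find when the full sample can be used: it gives a normal limit for every covariance with index $\alpha$ and remainder $O(|t|^{\alpha+\beta})$ if and only if $\beta>1+\alpha$.
\end{abstract}

\section{Introduction}

The roughness of a stationary Gaussian process is described by its fractal index, the exponent of the leading irregular term of its covariance at the origin. Kent and Wood \cite{KW} and Istas and Lang \cite{IL} proved asymptotic normality of estimators built from squared increments. Chan and Wood \cite{CW} treated random fields, B\'egyn \cite{Beg} nonstationary processes, and Loh \cite{Loh} irregular sites. See also \cite{ABLN,Ben}. These works control the dependence between distant increments through derivatives of the covariance. Lang and Roueff \cite{LR} bounded the variance of such estimators by a standard term plus a term reflecting the regularity of the remainder, and proved a central limit theorem when the standard term dominates. Recently, Simas and Wallin \cite{SW} and Castruccio \cite{Cas} developed likelihood theory for parametric models whose spectral density has a power tail.

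For vector-valued processes, Amblard and Coeurjolly \cite{AC} obtained the joint limit law of such estimators for multivariate fractional Brownian motion. Our starting point is the work of Zhou and Xiao \cite{ZX} on bivariate stationary Gaussian processes with $C_{12}=C_{21}$. Their Condition (A3) gives $C_{ij}(0)-C_{ij}(t)$ a leading term of order $|t|^{\alpha_{ij}}$ and a remainder $O(|t|^{\alpha_{ij}+\beta_{ij}})$, with $\alpha_{11},\alpha_{22}\in(0,2)$. Their Condition (A2) asks that each $C_{ij}^{(4)}$ behave like the fourth derivative of the leading term, and their proof uses the resulting bound on all of $0<|t|\le1$. If moreover $\beta_{11},\beta_{22}>1/2$, their Theorem 3.5 states that the two estimators are jointly asymptotically normal at rate $\sqrt n$. The limit has independent components if $\alpha_{12}>(\alpha_{11}+\alpha_{22})/2$.

Condition (A2) plays no part in the definition of the indices, and we ask what inference is possible without it. Let $\mathbf X=(X_1,\dots,X_p)^\top$ be a centered stationary Gaussian process on $\R$, with $C_{ij}(t)=\E[X_i(s)X_j(s+t)]$. As in \cite{ZX}, we assume $C_{ij}=C_{ji}$. Fix an integer $q\ge1$ and constants $K,\beta_1,\dots,\beta_p>0$. Our only further assumption, Condition (E), is that for each $i$ and $|t|\le1$,
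\begin{equation}\label{E}
C_{ii}(t)=P_i(t)-c_i|t|^{\alpha_i}+r_i(t),\qquad |r_i(t)|\le K|t|^{\alpha_i+\beta_i},
\end{equation}
where $P_i$ is a polynomial of degree less than $4q$ and
\[
0<\alpha_i<4q-2,\qquad |c_i|\le K,\qquad c_i\sin(\pi\alpha_i/2)\ge1/K .
\]
These inequalities confine $(\alpha_i,c_i)$ to a compact set. Let $\mathcal C$ be the class of all such matrix-valued covariances. Every process satisfying (A3) belongs to $\mathcal C$ for $p=2$, $q=1$ and some $K$. Larger $q$ allows differentiable paths. Members of $\mathcal C$ need not have a spectral density or be ergodic.

All three features of the theorem in \cite{ZX} can fail in $\mathcal C$. The limit need not be normal (Theorem \ref{thm:sharp}). The correlation of the estimators is not determined by $C_{12}$ near the origin (Proposition \ref{prop:delay}). The rate need not be $\sqrt n$ (Proposition \ref{prop:repeat}).

Nevertheless, our main result, Theorem \ref{thm:main}, gives a studentized joint central limit theorem uniformly over $\mathcal C$. It rests on two constructions. The first is a rule that shortens the sample when the periodogram has too high a peak. We prove that the standardized error remains asymptotically normal given the selected length, even when that length stays random in the limit. The second is a covariance estimator whose consistency needs no decay of correlations. Under (A2) the rule keeps the whole sample (Theorem \ref{thm:window}).

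Some questions remain open. We use one window for all components, and the symmetry of $C_{ij}$ is needed by our estimator of the correlations. The logarithmic factors in the rule are chosen for the proofs, and we make no claim about performance in small samples.

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives two examples. The main theorems are proved in Section 5. The Appendix treats the covariance estimator.

We write $a\lesssim b$, $b\gtrsim a$ or $a=O(b)$ when $|a|\le C_0b$ for all large $n$. In statements about $\mathcal C$, the constant $C_0$ and the threshold for $n$ are uniform over $\mathcal C$ and over the window length. The $L^r$ norm of a random variable is $\|\cdot\|_r$, the operator norm is $\|\cdot\|$, and $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}f(\theta)\,d\theta$. Finally,
\[
\kappa_i=\frac{\beta_i}{1+\alpha_i+\beta_i},\qquad
\gamma_i=\frac{2\beta_i}{1+2\alpha_i+2\beta_i},
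\]
and $\beta,\kappa,\gamma$ are the minima over $i$ of $\beta_i,\kappa_i,\gamma_i$.

\section{The increment-based estimators}

We observe $\mathbf X(1/n),\dots,\mathbf X(1)$. Let $D_hf(t)=f(t-h)-2f(t)+f(t+h)$. Fix $m\ge2$, put $n'=n-2qm$, and for $1\le u\le m$ and $1\le N\le n'$ define
\[
Y_i^u(j)=n^{\alpha_i/2}\,(D_{u/n}^qX_i)\Big(\frac{j+qm}{n}\Big),\qquad
\bar Z_i^u(N)=\frac1N\sum_{j=1}^NY_i^u(j)^2 .
\]
Fix weights with $\sum_uL_{u,i}=0$ and $\sum_uL_{u,i}\ln u=1$, and set
\begin{equation}
\hat\alpha_i(N)=\sum_{u=1}^mL_{u,i}\ln\bar Z_i^u(N).
\end{equation}
For $q=1$ and $N=n'$ this is the estimator of \cite{KW,CW,ZX}, restricted to the increments that can be observed.

\emph{Choice of the window.} Let $d_{i,N}(\theta)=\sum_{j=1}^NY_i^1(j)e^{\ii j\theta}$ and
\[
G(N)=\max_{i}\ \max_{\theta\in2\pi\Z/N}\
\frac{\max\{(\mathrm{Re}\,d_{i,N}(\theta))^2,(\mathrm{Im}\,d_{i,N}(\theta))^2\}}{N\,\bar Z_i^1(n')} .
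\]
This is a variant of Fisher's statistic for hidden periodicities \cite{Fis}. Put $N^*=n'$ if $\beta>1/2$, and $N^*=\lfloor n^{2\beta}/\ln n\rfloor$ otherwise. In the range $\beta>1/2$ of \cite{ZX}, the values of the $\beta_i$ are therefore not needed. Let $N_1<N_2<\cdots$ be those numbers $\lfloor2^{-l}N^*\rfloor$, $l\ge0$, that are at least $\ln^{12}n$. Say that $N$ \emph{passes} if
\begin{equation}\label{pass}
G(N)\le t_N:=\sqrt N/\ln^4n .
\end{equation}
Let $\hat N$ be the largest $N_k$ such that $N_1,\dots,N_k$ all pass, with $\hat N=N_1$ if there is none. Our estimator is $\tilde\alpha_i=\hat\alpha_i(\hat N)$.

\emph{Estimation of the covariance.} The sequence $Y_i^u$ is obtained from $Y_i^1$ by the filter with transfer function
\[
k_u(\theta)=\big(\sin(u\theta/2)/\sin(\theta/2)\big)^{2q}.
\]
Given $N$, put $H=\lceil N/\ln n\rceil$ and $\hat\phi_i=\sum_uL_{u,i}k_u^2/\bar Z_i^u(N)$. Define
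\begin{equation}\label{Sigmahat}
\hat\Sigma_{ij}(N)=\frac1{2HN^2}\Big\langle\hat\phi_i\hat\phi_j
\Big[\big(d_{i,N}\overline{d_{j,N}}\big)^2-\big(d_{i,N-H}\overline{d_{j,N-H}}\big)^2\Big]\Big\rangle .
\end{equation}
This number is real. The unknown factors $n^{\alpha_i/2}$ cancel in $\hat\alpha_i$, $G$ and $\hat\Sigma_{ij}$.

Integrals of the squared periodogram are classical under weak dependence \cite{Tan,DC}. Such an integral gives lag $h$ the weight $(N-|h|)^2$, whereas the true variance gives it the weight $N-|h|$. This matters when lags of order $N$ contribute, and the difference quotient in \eqref{Sigmahat} corrects it. Squaring the cross periodogram, instead of taking its squared modulus, removes the product of the marginal spectra.

Let $\hat s_i=\hat\Sigma_{ii}(\hat N)^{1/2}$, and let $\hat{\mathbf R}$ be the correlation matrix nearest in Frobenius norm to $(\hat\Sigma_{ij}(\hat N)/\hat s_i\hat s_j)_{i,j}$. If some $\hat\Sigma_{ii}(\hat N)\le0$, put all $\hat s_i=1$ and $\hat{\mathbf R}=\mathbf I$.

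\section{Joint asymptotic properties}

\subsection{Variance of the linear term and its estimation}

The linear term of $\hat\alpha_i(N)-\alpha_i$ is $S_i(N)/N$, where
\[
S_i(N)=\sum_{u=1}^m\ell_{u,i}\sum_{j=1}^N\big(Y_i^u(j)^2-\E Y_i^u(j)^2\big),\qquad
\ell_{u,i}=\frac{L_{u,i}}{\E Y_i^u(0)^2}.
\]
Write $V_{ij}(N)=\mathrm{Cov}(S_i(N),S_j(N))$, $\Sigma_{ij}(N)=V_{ij}(N)/N^2$ and $s_i(N)=\Sigma_{ii}(N)^{1/2}$. Let $\mathbf R(N)$ be the corresponding correlation matrix. Peaks of the expected periodogram are measured by
\[
\Lambda_i(N)=\max_{\theta\in2\pi\Z/N}\frac{\E|d_{i,N}(\theta)|^2}{N},\qquad
\Lambda(N)=\max_i\Lambda_i(N),\qquad
\Delta(N)=\frac{\Lambda(N)}{\min_iV_{ii}(N)^{1/2}} .
\]

\begin{theorem}[Covariance estimation]\label{thm:var}
There are constants $N_0,C_1$ such that, uniformly over $\mathcal C$, $V_{ii}(N)\gtrsim N$ for $N_0\le N\le n'$, and for $\ln^2n\le N\le n'$,
\[
\Pr\Big(|\hat\Sigma_{ij}(N)-\Sigma_{ij}(N)|>\frac{C_1s_i(N)s_j(N)}{\sqrt{\ln n}}\Big)\lesssim\Delta(N)\ln^2n .
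\]
\end{theorem}

\subsection{Asymptotic properties of the estimators}

\begin{theorem}[Asymptotic distribution]\label{thm:main}
Let $\mathbf W_n=((\tilde\alpha_i-\alpha_i)/\hat s_i)_{i\le p}$, and let $\bb\zeta$ be a standard normal vector in $\R^p$ independent of $\mathbf X$. For every bounded continuous function $f$,
\[
\lim_{n\to\infty}\ \sup_{\mathcal C}\
\big|\E f(\mathbf W_n,\hat{\mathbf R})-\E f(\hat{\mathbf R}^{1/2}\bb\zeta,\hat{\mathbf R})\big|=0 .
\]
\end{theorem}

In particular, each coordinate of $\mathbf W_n$ tends to $\mathcal N(0,1)$. Let $z_a(\mathbf R)$ be the $(1-a)$-quantile of $|\mathbf R^{1/2}\bb\zeta|_\infty$, a continuous function of $\mathbf R$. Then the rectangle with sides $\tilde\alpha_i\pm z_a(\hat{\mathbf R})\hat s_i$ has coverage tending to exactly $1-a$, uniformly over $\mathcal C$. The matrix $\hat{\mathbf R}$ need not converge or stay nonsingular.

\begin{theorem}[Selected window and rate]\label{thm:window}
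\
\begin{itemize}
\item[(i)] Uniformly over $\mathcal C$, with probability tending to one, $\hat N\ge\frac13\min\{N^*,n^{2\kappa}/\ln^{12}n\}$. Moreover, $\hat s_i$ and $\tilde\alpha_i-\alpha_i$ are $O_P(n^{-\gamma/2})$.
\item[(ii)] Fix a covariance in $\mathcal C$ with $\beta>1/2$. Suppose that each component satisfies one of the following:
\begin{itemize}
\item[(a)] $C_{ii}^{(4q)}(t)$ exists and is $O(|t|^{\alpha_i-4q})$ on $0<|t|\le1$;
\item[(b)] $D_h^{2q}r_i(t)=O(h^{\alpha_i+\delta})$ for $h>0$, $|t|+2qh\le1$ and some $\delta>1/2$;
\item[(c)] $\beta_i>1+\alpha_i$.
\end{itemize}
Then $\Pr(\hat N=n')\to1$.
\end{itemize}
\end{theorem}

Under the hypotheses of \cite[Theorem 3.5]{ZX}, case (a) applies, and $n\bb\Sigma(n')$ tends to the covariance matrix given there by \cite[Theorem 3.1]{ZX}. That theorem is thus contained in ours. In case (c), the unmodified estimators satisfy Theorem \ref{thm:main} with no regularity assumption beyond \eqref{E}. The next theorem shows that (c) is sharp, and that the length guaranteed in (i) is the longest possible for a deterministic window, up to logarithms.

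\begin{theorem}[Threshold for normality]\label{thm:sharp}
Let $N=N(n)\le n'$ be deterministic, with $N\to\infty$.
\begin{itemize}
\item[(i)] Fix a covariance in $\mathcal C$. If $N=o(n^{2\kappa})$, then for every $\mathbf x\in\R^p$,
\[
\E\exp\Big(\ii\sum_ix_i\frac{\hat\alpha_i(N)-\alpha_i}{s_i(N)}\Big)
-\exp\big(-\tfrac12\mathbf x^\top\mathbf R(N)\mathbf x\big)\to0 .
\]
\item[(ii)] Let $p=1$, $\alpha\in(0,4q-2)\setminus2\Z$ and $\beta>0$. If $N$ is not $o(n^{2\kappa})$, there is a covariance satisfying (E) with these exponents, for some $K$, such that no constants $a_n,b_n$ make $(\hat\alpha(N)-a_n)/b_n$ converge to $\mathcal N(0,1)$.
\end{itemize}
In particular, the full-sample estimators are asymptotically normal for all covariances with given exponents if and only if $\beta_i>1+\alpha_i$ for every $i$.
\end{theorem}

Below this threshold the full sample still gives conservative intervals.

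\begin{theorem}[Intervals from the full sample]\label{thm:full}
Let $p=1$, $\beta>1/2$ and $z>0$, and put
\[
\lambda_n=z\max\{\hat\Sigma_{11}(n'),0\}^{1/2}+n^{-1}G(n')\ln^4n .
\]
Then $\liminf_n\inf_{\mathcal C}\Pr(|\hat\alpha(n')-\alpha|\le\lambda_n)\ge\Pr(|\mathcal N(0,1)|\le z)$. In cases (a)--(c), $\lambda_n/s_1(n')\to z$ in probability.
\end{theorem}

\begin{remark}
Lemma \ref{lem:basic} gives $\E(\hat\alpha_i(n')-\alpha_i)^2\lesssim n^{-\gamma_i}$ on $\mathcal C$. For the vector of indices, this is the rate in Theorem \ref{thm:window}(i). Shortening the sample therefore does not weaken the bound.
\end{remark}

\section{Examples: modified Mat\'ern processes}

Let $q=1$, and let $M$ be a Mat\'ern correlation function with smoothness $\nu\in(0,1)$. It satisfies (E) with $\alpha=2\nu$ and $\beta=2$, and $M^{(4)}(t)=O(|t|^{\alpha-4})$ for $t\neq0$. In both examples the whole sample is kept, but the limit law of \cite{ZX} does not apply.

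\begin{proposition}[Delayed cross dependence]\label{prop:delay}
Let $C_{11}=C_{22}=M$ and $C_{12}(t)=\frac\rho2\big(M(t-a)+M(t+a)\big)$, with $|\rho|\le1$ and rational $a\in(0,1)$. Use the same weights for both components. Although $C_{12}$ is analytic near the origin, $R_{12}(n')\to\rho^2(1-a)/2$ along those $n$ with $na\in\Z$.
\end{proposition}

\begin{proof}
The model is valid, since its cross spectrum is $\rho\cos(ax)$ times the marginal one. Put $\sigma_{ij}^{uv}(h)=\E Y_i^u(0)Y_j^v(h)$. By the Gaussian fourth moment formula,
\begin{equation}\label{Vexact}
V_{ij}(N)=2\sum_{u,v}\ell_{u,i}\ell_{v,j}\sum_h(N-|h|)_+\,\sigma_{ij}^{uv}(h)^2 .
\end{equation}
Here $\sigma_{12}^{uv}(h)=\frac\rho2(\sigma_{11}^{uv}(h-na)+\sigma_{11}^{uv}(h+na))$. The sequence $\sigma_{11}^{uv}(h)$ is $O((1+|h|)^{-2})$ and converges for each $h$. Hence the product of the two shifted terms is negligible. By dominated convergence, each square contributes $\rho^2(1-a)/4$ to the limit of $V_{12}/V_{11}$.
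\end{proof}

\begin{proposition}[Failure of the rate $\sqrt n$]\label{prop:repeat}
Let $\nu<1/2$. There is a covariance $C$, with $C(t)-M(t)=O(|t|^s)$ for every $s$, such that $(\hat\alpha(n')-\alpha)/\hat s_1\to\mathcal N(0,1)$ but $\sqrt n(\hat\alpha(n')-\alpha)$ is not tight.
\end{proposition}

\begin{proof}
Let $g\ne0$ be smooth, even, positive definite and supported in $[-1/2,1/2]$. With $w_k=2^k$ and $n_k=2^{w_k}$, put
\[
C(t)=\Big[M(t)-a\sum_{k\ge1}n_k^{-\alpha}g(n_kt)\Big]
+a\sum_{k\ge1}n_k^{-\alpha}\sum_{l\in\Z}g\big(n_k(t-l/w_k)\big).
\]
The Fourier transform of $g$ satisfies $\sum_kn_k^{-1-\alpha}\hat g(x/n_k)\lesssim(1+|x|)^{-1-\alpha}$. So the bracket is a covariance for small $a>0$, and so is each periodic term. The $k$th term of $C-M$ vanishes for $|t|<1/(2w_k)$ and is $O(2^{-\alpha w_k})$. This proves the bound on $C-M$. Since $\beta=2>1+\alpha$, the normal limit follows from Theorems \ref{thm:main} and \ref{thm:window}.

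For $n=n_k$, the $k$th periodic component, sampled and multiplied by $n^{\alpha/2}$, is white noise of variance $ag(0)$ repeated with period $n/w_k$. Conditioning on this component shows that $V_{11}(n')$ is at least the variance of the same quadratic form in this component alone. Apply \eqref{Vii} below to that form. The sequence squared there is the periodization of the Fourier coefficients of $ag(0)(2\sin(\theta/2))^4\phi_1(\theta)$, which tends to a nonzero trigonometric polynomial. Thus $V_{11}(n')\gtrsim nw_k$, and $ns_1(n')^2\to\infty$ along $n_k$. Theorem \ref{thm:sharp}(i) now excludes tightness.
\end{proof}

\section{Proof of the main results}

We use two lemmas, which are proved at the end of this section. Write $\sigma_{ij}(h)=\sigma_{ij}^{11}(h)=\int e^{\ii hx}F_{ij}(dx)$, where $F_{ij}$ is a measure on the circle. Since $D_h^{2q}$ annihilates $P_i$, Condition (E) gives, for $|h|\le n'$,
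\begin{equation}\label{split}
\sigma_{ii}^{uu}(h)=\sigma_{0,i}^u(h)+O\big(n^{-\beta_i}(1+|h|)^{\alpha_i+\beta_i}\big),
\qquad \sigma_{0,i}^u(h)=O((1+|h|)^{-2}),
\end{equation}
where
\begin{equation}\label{tangent}
\sigma_{0,i}^u(h)=-c_i\big(D_u^{2q}|\cdot|^{\alpha_i}\big)(h)
=\frac{c_i\Gamma(\alpha_i+1)\sin(\pi\alpha_i/2)}{\pi}
\int_\R e^{\ii hx}\frac{(2\sin(ux/2))^{4q}}{|x|^{1+\alpha_i}}\,dx .
\end{equation}
In particular, $\sigma_{0,i}^u(0)=u^{\alpha_i}\sigma_{0,i}^1(0)$ is bounded above and away from zero.

\begin{lemma}\label{lem:basic}
The following hold uniformly over $\mathcal C$ and $1\le N\le n'$.
\begin{itemize}
\item[(a)] $\Lambda_i(N)\lesssim1+Nn^{-\kappa_i}$ and $\Var\,\bar Z_i^u(N)\lesssim N^{-1}+n^{-\gamma_i}$.
\item[(b)] $F_{ii}(I)\lesssim\Lambda(N)/N$ for every arc $I$ of length $2\pi/N$. The covariance matrix of $(Y_i^u(j))_{i\le p,\,u\le m,\,j\le N}$ has norm $O(\Lambda(N))$, and $\Var\,\bar Z_i^u(N)\lesssim\Lambda(N)/N$.
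\item[(c)] $\hat\alpha_i(N)-\alpha_i=S_i(N)/N+O(n^{-\beta_i})+\eta_i(N)$, where the middle term is deterministic and $\|\eta_i(N)\|_2\lesssim\max_u\Var\,\bar Z_i^u(N)$.
\end{itemize}
\end{lemma}

Parts (b) and (c) have two consequences. Write the observations as a linear function of a standard normal vector $\bb\xi$. For fixed $\mathbf x\in\R^p$ and $N\ge N_0$, there is a symmetric matrix $\mathbf A$ such that
\begin{equation}\label{TN}
T(N):=\sum_i\frac{x_iS_i(N)}{V_{ii}(N)^{1/2}}=\bb\xi^\top\mathbf A\bb\xi-\tr\,\mathbf A,
\qquad\|\mathbf A\|\lesssim\Delta(N).
\end{equation}
Also,
\begin{equation}\label{eta}
\|\eta_i(N)\|_2\lesssim\Delta(N)\,s_i(N).
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $\mathcal B$ be a nonempty set of at most $4pn$ vectors, and $Q=\max_{\mathbf b\in\mathcal B}|\mathbf b^\top\bb\xi|$.
\begin{itemize}
\item[(a)] For $0<\epsilon\le1/4$, $\Pr(|Q-1|\le\epsilon)\lesssim\epsilon\ln n+n^{-1}$.
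\item[(b)] Let $\mathbf A$ be symmetric, $T=\bb\xi^\top\mathbf A\bb\xi-\tr\,\mathbf A$ and $v=\Var\,T$. For every smooth $\chi:\R\to[0,1]$,
\[
\big|\E\big[\chi(Q)(e^{\ii T}-e^{-v/2})\big]\big|\lesssim
\|\mathbf A\|\Big(\sqrt v+\sup|\chi'|\,\max_{\mathbf b\in\mathcal B}|\mathbf b|\,\sqrt{\ln n}\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:window}]
For uniformity we argue along an arbitrary sequence of covariances in $\mathcal C$. There are $O(\ln n)$ candidates $N_k$. Their sum is at most $2n$, consecutive ratios are at most $3$, and $N_1\le3\ln^{12}n$.

Let $\mathcal A_k$ be the event that $N_1,\dots,N_k$ all pass, with $\mathcal A_k=\emptyset$ beyond the last candidate. Let $\mathcal B_k$ consist of the vectors $\mathbf b$ for which $\mathbf b^\top\bb\xi$ is the real or imaginary part of
\[
d_{i,N}(\theta)\big/\sqrt{Nt_N\sigma_{ii}(0)},\qquad i\le p,\quad N\in\{N_1,\dots,N_k\},\quad\theta\in2\pi\Z/N .
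\]
Put $Q_k=\max_{\mathbf b\in\mathcal B_k}|\mathbf b^\top\bb\xi|$ and $\epsilon=(\ln n)^{-9/4}$. Let $\Omega$ be the event that $|\bar Z_i^1(n')/\sigma_{ii}(0)-1|\le\epsilon$ for all $i$. Lemma \ref{lem:basic}(a) gives $\Pr(\Omega^c)\lesssim n^{-\gamma}\epsilon^{-2}$. On $\Omega$,
\begin{equation}\label{sandwich}
\mathbf 1\{Q_k\le1-\epsilon\}\le\mathbf 1_{\mathcal A_k}\le\mathbf 1\{Q_k\le1+\epsilon\}.
\end{equation}

\emph{Step 1: windows with low peaks pass.} Suppose that
\begin{equation}\label{low}
\Lambda(N_l)\lesssim\sqrt{N_l}/\ln^6n\quad\text{for all } l\le k .
\end{equation}
Then $|\mathbf b|\lesssim1/\ln n$ on $\mathcal B_k$. A union bound gives $\Pr(Q_k>1/2)\to0$, so $\Pr(\mathcal A_k)\to1$. By Lemma \ref{lem:basic}(a), \eqref{low} holds whenever $N_k\le n^{2\kappa}/\ln^{12}n$. This proves that $\Pr(\mathcal A_1)\to1$ and gives the lower bound on $\hat N$.

Next, $\Lambda_i(N)\le\sum_{|h|<N}|\sigma_{ii}(h)|$. In case (a) of Theorem \ref{thm:window}(ii), Taylor's formula gives $\sigma_{ii}(h)=O((1+|h|)^{-2})$, so $\Lambda_i(N)\lesssim1$. In case (b) the error in \eqref{split} is $O(n^{-\delta})$, so $\Lambda_i(N)\lesssim1+Nn^{-\delta}$. In case (c), $\kappa_i>1/2$. Thus \eqref{low} holds for all candidates, which proves (ii).

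\emph{Step 2: windows with high peaks are not selected.} Put $B=\ln\ln n$. Let $k^*$ be the largest $k$ such that $|\mathbf b|\le B$ on $\mathcal B_k$. This index is deterministic, and $k^*\ge1$ by Step 1. If $N_{k^*}$ is not the last candidate, some $\mathbf b\in\mathcal B_{k^*+1}$ has $|\mathbf b|>B$. Then \eqref{sandwich} gives
\[
\Pr(\mathcal A_{k^*+1})\le\Pr(\Omega^c)+\Pr(|\mathbf b^\top\bb\xi|\le2)\to0 .
\]
The definition of $k^*$ and the bound $V_{ii}(N)\gtrsim N$ give
\begin{equation}\label{good}
\Delta(N_k)\lesssim B^2/\ln^4n,\qquad k\le k^* .
\end{equation}
Put $I_k=\mathbf 1_{\mathcal A_k}-\mathbf 1_{\mathcal A_{k+1}}$ for $k<k^*$, and $I_{k^*}=\mathbf 1_{\mathcal A_{k^*}}$. On the event $\mathcal A_1\setminus\mathcal A_{k^*+1}$, whose probability tends to one, we have $\hat N\le N_{k^*}$ and $I_k=\mathbf 1\{\hat N=N_k\}$ for all $k\le k^*$.

\emph{Step 3: selection does not affect the limit law.} Choose a smooth $\chi:\R\to[0,1]$ that equals $1$ below $1-\epsilon$ and $0$ above $1+\epsilon$, with $|\chi'|\le1/\epsilon$. By \eqref{sandwich} and Lemma \ref{lem:gauss}(a),
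\[
\E|\mathbf 1_{\mathcal A_l}-\chi(Q_l)|\lesssim\epsilon\ln n=(\ln n)^{-5/4}.
\]
Let $v_k=\Var\,T(N_k)=\mathbf x^\top\mathbf R(N_k)\mathbf x$, which is bounded. For $k,l\le k^*$, Lemma \ref{lem:gauss}(b), \eqref{TN} and \eqref{good} yield
\[
\big|\E\big[\chi(Q_l)(e^{\ii T(N_k)}-e^{-v_k/2})\big]\big|
\lesssim\frac{B^2}{\ln^4n}\cdot\frac{B\sqrt{\ln n}}{\epsilon}=B^3(\ln n)^{-5/4}.
\]
Take $l=k$ and, when $k<k^*$, also $l=k+1$. Summing over $k$ gives
\begin{equation}\label{factor}
\sum_{k\le k^*}\big|\E\big[I_k(e^{\ii T(N_k)}-e^{-v_k/2})\big]\big|\lesssim B^3(\ln n)^{-1/4}\to0 .
\end{equation}
Put $\mathbf W_n^0=(S_i(\hat N)/V_{ii}(\hat N)^{1/2})_{i\le p}$. By Step 2 and \eqref{factor}, every bounded function $g$ satisfies
\[
\E\Big[g(\mathbf R(\hat N))\Big(e^{\ii\mathbf x^\top\mathbf W_n^0}-e^{-\mathbf x^\top\mathbf R(\hat N)\mathbf x/2}\Big)\Big]\to0 .
\]
Correlation matrices form a compact set. So every subsequence has a further subsequence along which $\mathbf R(\hat N)$ converges in law to some $\mathbf R_\infty$. Along it, L\'evy's continuity theorem gives
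\begin{equation}\label{limit}
(\mathbf W_n^0,\mathbf R(\hat N))\xrightarrow{d}(\mathbf R_\infty^{1/2}\bb\zeta,\mathbf R_\infty),
\end{equation}
with $\bb\zeta$ independent of $\mathbf R_\infty$.

\emph{Step 4: studentization.} By \eqref{eta} and \eqref{good},
\[
\sum_{k\le k^*}\E|\eta_i(N_k)|/s_i(N_k)\lesssim B^2/\ln^3n\to0 .
\]
The deterministic term satisfies $n^{-\beta_i}/s_i(N_k)\lesssim n^{-\beta}\sqrt{N^*}\to0$. By \eqref{good}, the probabilities in Theorem \ref{thm:var} sum over $k\le k^*$ to $O(B^2/\ln n)$. Hence $\hat s_i/s_i(\hat N)\to1$ and $\hat{\mathbf R}-\mathbf R(\hat N)\to0$ in probability. By Slutsky's theorem, both $(\mathbf W_n,\hat{\mathbf R})$ and $(\hat{\mathbf R}^{1/2}\bb\zeta,\hat{\mathbf R})$ have the limit \eqref{limit}. This proves Theorem \ref{thm:main}.

Finally, $\gamma_i<\min\{1,2\kappa_i\}$ and $\kappa_i<\beta_i$, with uniform gaps. So $\hat N\ge n^\gamma$ with probability tending to one. Lemma \ref{lem:basic}(a) then gives $s_i(\hat N)\lesssim n^{-\gamma/2}$, which completes Theorem \ref{thm:window}(i).
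\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) We have $\Delta(N)\lesssim N^{-1/2}+\sqrt Nn^{-\kappa}\to0$ and $n^{-\beta}\sqrt N\to0$. The claim follows from Lemma \ref{lem:basic}(c), \eqref{TN}, \eqref{eta} and Lemma \ref{lem:gauss}(b) with $\chi=1$.

(ii) Choose $n_k$, with $n_1$ large and $n_{k+1}\ge n_k^2$, along which $N\gtrsim n^{2\kappa}$. We construct a spectrum in which a narrow band at frequency of order $n_k$ is replaced by one atom.

Fix an even integer $l^*>\alpha+\beta$. Gauss quadrature provides a finite positive measure $\mu$ on finitely many points of $(0,1)$ such that
\[
\int x^l\,d\mu=\int_{-1}^1x^l|x|^{-1-\alpha}\,dx\quad\text{for all even } l\in(\alpha,l^*).
\]
Let $C^\circ$ be the cosine transform of $\mu+|x|^{-1-\alpha}\mathbf 1\{|x|>1\}dx$. Subtract from the cosine its Taylor polynomial of degree less than $\alpha$, and compare with the integral against $|x|^{-1-\alpha}dx$ over $\R$. This shows that
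\[
C^\circ(t)=P(t)-c|t|^\alpha+r^\circ(t),
\]
where $\deg P<\alpha$, $c\sin(\pi\alpha/2)>0$, and $r^\circ$ is smooth and $O(t^{l^*})$.

Take an even smooth function $w$, supported in $[-1,1]$, whose cosine transform is $\omega(y)=1+O(y^{l^*})$. The trigonometric polynomials $k_u^2$ have distinct degrees, so there is $\theta_0\in(0,\pi)$ with $\sum_uL_uu^{-\alpha}k_u(\theta_0)^2\ne0$. Define
\[
C=C^\circ+\sum_kg_k,\qquad
g_k(t)=a\,n_k^{-\alpha-\kappa}\cos(\theta_0n_kt)\big(1-\omega(n_k^{1-\kappa}t)\big).
\]
The function $g_k$ is the cosine transform of
\[
an_k^{-\alpha-\kappa}\delta_{\theta_0n_k}-an_k^{-1-\alpha}\,w\big((x-\theta_0n_k)/n_k^{1-\kappa}\big)\,dx .
\]
The subtracted densities have disjoint supports, contained in $(1,4n_k)$. For small $a>0$ they are dominated by $x^{-1-\alpha}$, so $C$ is a covariance. Since $\alpha+\kappa=(1-\kappa)(\alpha+\beta)$, the lacunary sequence $z_k=n_k^{1-\kappa}$ gives
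\[
\sum_k|g_k(t)|\lesssim\sum_kz_k^{-\alpha-\beta}\min\{1,(z_k|t|)^{l^*}\}\lesssim|t|^{\alpha+\beta}.
\]
Thus (E) holds.

Let $n=n_k$. Separating the $k$th atom, we may write
\[
X(t)=X'(t)+\sqrt a\,n^{-(\alpha+\kappa)/2}\big(\zeta_1\cos\theta_0nt+\zeta_2\sin\theta_0nt\big),
\]
with $X',\zeta_1,\zeta_2$ independent and $\zeta_1,\zeta_2$ standard normal. Consider the covariance at lag $h$ of the normalized increments $Y'^u$ of $X'$. Besides $\sigma_0^u(h)$, it contains three terms. The function $r^\circ$ contributes $O(n^{-2})$. The $k$th subtracted density contributes $O(n^{-\kappa}(1+n^{-\kappa}|h|)^{-2})$. The $g_l$ with $l\ne k$ contribute
\[
O\Big(n^{-\kappa}\sum_{l\ne k}(n/n_l)^{\alpha+\kappa}\min\{1,(n_l/n)^{4q}\}\Big)=o(n^{-\kappa}).
\]
The absolute covariances over $|h|<N$ therefore sum to $O(1)+o(Nn^{-\kappa})=o(Nn^{-\kappa})$. Hence
\begin{equation}\label{cross}
\sum_{j\le N}Y'^u(j)e^{\ii j\theta_0}=o_P(Nn^{-\kappa/2}).
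\end{equation}

For $X$ itself, $\sigma^{uu}(h)=\sigma_0^u(h)+O(n^{-\kappa})$. So $\Var\,\bar Z^u(N)\lesssim N^{-1}+n^{-2\kappa}\lesssim n^{-2\kappa}$. Apply Lemma \ref{lem:basic}(c), using $\beta>\kappa$, and expand the squares in $S(N)$. The cross terms are negligible by \eqref{cross}. We obtain
\[
n^\kappa(\hat\alpha(N)-\alpha)=\frac{n^\kappa}{N}\E[S(N)\mid X']+b\,(\zeta_1^2+\zeta_2^2-2)+o_P(1),
\]
where
\[
b=\frac{a(2\sin(\theta_0/2))^{4q}}{2\sigma_0^1(0)}\sum_uL_uu^{-\alpha}k_u(\theta_0)^2\ne0 .
\]
The first term is bounded in $L^2$ and independent of $(\zeta_1,\zeta_2)$. Along a further subsequence, the left side thus converges to a law with a scaled chi-squared convolution factor. This law is nondegenerate, and it is not normal by Cram\'er's decomposition theorem. Convergence of types excludes a normal limit under any other normalization.

For the last assertion, note that $n=o(n^{2\kappa})$ exactly when all $\beta_i>1+\alpha_i$. If this fails for one component, use the process above for it, and independent processes with covariances of the form $C^\circ$ for the others.
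\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
All quantities are taken at $N=n'$. Along any sequence in $\mathcal C$, pass to a subsequence on which one of the following two cases holds throughout.

If $\Delta\le\ln^{-3}n$, then $\hat\Sigma_{11}/\Sigma_{11}\to1$ in probability by Theorem \ref{thm:var}. The argument for Theorem \ref{thm:sharp}(i) gives $(\hat\alpha-\alpha)/s_1\to\mathcal N(0,1)$, and the coverage bound follows.

If $\Delta>\ln^{-3}n$, then $n^{-1/2}\lesssim s_1\lesssim n^{-1}\Lambda\ln^3n$. Lemma \ref{lem:basic} gives $\hat\alpha-\alpha=O_P(n^{-1}\Lambda\ln^3n)$. One of the Gaussian variables squared in the numerator of $G$ has variance at least $N\Lambda/2$, so $\Lambda/G=O_P(1)$. The coverage then tends to one.

In cases (a)--(c), Step 1 above gives $\Lambda\lesssim n^{1/2-c}$ for some $c>0$. The first case applies, and a union bound gives $G=O_P(\Lambda\ln n)$. So the second term of $\lambda_n$ is $o_P(n^{-1/2})$.
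\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) Let $(U_j)$ be a centered, possibly complex sequence with $\E U_{j+h}\overline{U_j}=\varrho(h)$, and let $M\le N$. Cut $\{1,\dots,N\}$ into at most $2N/M$ blocks of length at most $M$. Minkowski's inequality gives
\[
\E\Big|\sum_{j\le N}U_j\Big|^2\le\frac{4N^2}M\sum_{|h|<M}|\varrho(h)| .
\]
First take $U_j=Y_i^1(j)e^{\ii j\theta}$ and $M=\min\{N,\lceil n^{\kappa_i}\rceil\}$. Then take $U_j=Y_i^u(j)^2-\E Y_i^u(j)^2$, for which $\varrho=2(\sigma_{ii}^{uu})^2$, and $M=\min\{N,\lceil n^{\gamma_i}\rceil\}$. In both cases the last sum is $O(1)$ by \eqref{split}.

(b) Let $\Phi_N(x)=|\sum_{j\le N}e^{\ii jx}|^2$. Then $\E|d_{i,N}(\theta)|^2=\int\Phi_N(\theta-x)F_{ii}(dx)$, and $\Phi_N(x)\ge4N^2/\pi^2$ for $|x|\le\pi/N$. This gives the bound on arcs.

We now use Gallagher's large sieve argument \cite{Gal}. For $P(x)=\sum_{j\le N}a_je^{\ii jx}$ and an arc $I$,
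\[
\sup_I|P|^2\le|I|^{-1}\int_I|P|^2+2\int_I|PP'| .
\]
Sum over $N$ arcs of length $2\pi/N$, and use $\langle|P'|^2\rangle\le N^2\langle|P|^2\rangle$. This gives $\int|P|^2k_u^2\,dF_{ii}\lesssim\Lambda(N)\sum_j|a_j|^2$. Each diagonal block $\bb\Gamma$ of the covariance matrix therefore has norm $O(\Lambda(N))$, and hence so does the whole matrix. Finally,
\[
\Var\,\bar Z_i^u(N)=2N^{-2}\tr\,\bb\Gamma^2\le2N^{-2}\|\bb\Gamma\|\,\tr\,\bb\Gamma\lesssim\Lambda(N)/N .
\]

(c) By \eqref{split}, $\sum_uL_{u,i}\ln\E\bar Z_i^u(N)=\alpha_i+O(n^{-\beta_i})$. The variable $W=\bar Z_i^u(N)/\E\bar Z_i^u(N)$ is a convex combination of squared standard normal variables. The function $\ln^-=\max\{-\ln,0\}$ is convex, so $\|\ln^-W\|_4\le\|\ln^-\xi_1^2\|_4<\infty$. Also
\[
|\ln W-(W-1)|\lesssim(W-1)^2(1+\ln^-W),
\]
and $\|W-1\|_8\lesssim\|W-1\|_2$ by hypercontractivity. Thus $\|\ln W-(W-1)\|_2\lesssim\Var\,W$.
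\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
(a) The forms with $|\mathbf b|\le1/(4\sqrt{\ln n})$ are all smaller than $1/2$ in absolute value, except with probability $O(1/n)$. To the others, taken with both signs, we apply Nazarov's inequality \cite{CCK}. It states that the maximum of $r$ centered jointly Gaussian variables, each of variance at least $\sigma^2$, falls in a given interval of length $l$ with probability at most $l(\sqrt{2\ln r}+2)/\sigma$.

(b) We follow the characteristic function method of \cite{NOL,NN}. Gaussian integration by parts gives $\E[TU]=\E[(\mathbf A\bb\xi)^\top\nabla U]$ for $U=\chi(Q)e^{\ii yT}$. Hence $\varphi(y)=\E[\chi(Q)e^{\ii yT}]$ satisfies, for $0\le y\le1$,
\[
|\varphi'(y)+yv\varphi(y)|\le\E\big|2|\mathbf A\bb\xi|^2-v\big|+\sup|\chi'|\;\E\big|(\mathbf A\bb\xi)^\top\nabla Q\big| .
\]
Since $v=2\,\tr\,\mathbf A^2$, the first term is at most $(8\,\tr\,\mathbf A^4)^{1/2}\le2\|\mathbf A\|\sqrt v$. Almost everywhere, $\nabla Q=\pm\mathbf b$ for some $\mathbf b\in\mathcal B$. So the last expectation is at most
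\[
\E\max_{\mathbf b\in\mathcal B}|(\mathbf A\mathbf b)^\top\bb\xi|\lesssim\|\mathbf A\|\max_{\mathbf b\in\mathcal B}|\mathbf b|\sqrt{\ln n}.
\]
Integrating the derivative of $e^{v(y^2-1)/2}\varphi(y)$ over $[0,1]$ finishes the proof.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Put $\phi_i=\sum_u\ell_{u,i}k_u^2$ and $\psi=\phi_i\phi_j$. Write $\Lambda=\Lambda(N)$, $\Delta=\Delta(N)$ and $V=(V_{ii}(N)V_{jj}(N))^{1/2}$. Since $C_{ij}=C_{ji}$, the measure $F_{ij}$ is real and even. Its total variation is at most $(\sigma_{ii}(0)\sigma_{jj}(0))^{1/2}\lesssim1$.

\emph{Step 1: the true covariance.} For a trigonometric polynomial $g(x,y)$ of bounded degree and with bounded coefficients, put
\[
\mathcal I_M[g]=\iint\Phi_M(x-y)\,g(x,y)\,F_{ij}(dx)F_{ij}(dy).
\]
If $g(x,x)\equiv0$, then $g(x,y)+g(y,x)=O(\sin^2((x-y)/2))$. Since $\Phi_M(x)\le\sin^{-2}(x/2)$, symmetrization gives $\mathcal I_M[g]=O(1)$, uniformly in $M$. So, up to $O(1)$, $\mathcal I_M[g]$ depends only on the diagonal of $g$.

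For real even $f$, put $\sigma_{ij}[f](h)=\int f(x)e^{\ii hx}F_{ij}(dx)$. Thus $\sigma_{ij}^{uv}=\sigma_{ij}[k_uk_v]$. As $\Phi_M(x)=\sum_h(M-|h|)_+e^{\ii hx}$,
\[
\mathcal I_M[f(x)g(y)]=\sum_h(M-|h|)_+\,\sigma_{ij}[f](h)\,\sigma_{ij}[g](h).
\]
By \eqref{Vexact}, $V_{ij}(M)=2\mathcal I_M[g]$ for a kernel $g$ with diagonal $\psi$. Replacing it by $\psi(y)$, or by $\phi_i(x)\phi_i(y)$ when $i=j$, gives
\begin{align}
V_{ij}(M)&=2\sum_h(M-|h|)_+\,\sigma_{ij}(h)\,\sigma_{ij}[\psi](h)+O(1),\label{Vij}\\
V_{ii}(M)&=2\sum_h(M-|h|)_+\,\sigma_{ii}[\phi_i](h)^2+O(1).\label{Vii}
\end{align}
These identities use (E) only to bound the variances and the $\ell_{u,i}$.

The integral $\int\phi_i^2\,dF_{ii}$ involves boundedly many lags of $\sigma_{ii}$. By \eqref{split} and \eqref{tangent}, it differs by $o(1)$ from a positive multiple of
\[
\int_\R\Big(\sum_uL_{u,i}u^{-\alpha_i}k_u(x)^2\Big)^2\frac{(2\sin(x/2))^{4q}}{|x|^{1+\alpha_i}}\,dx .
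\]
This is positive because the $k_u^2$ have distinct degrees. By compactness, $\int\phi_i^2\,dF_{ii}\gtrsim1$. The same integral is a linear combination, with bounded coefficients, of the $\sigma_{ii}[\phi_i](h)$ with $|h|\le2qm$. Hence \eqref{Vii} gives $V_{ii}(N)\gtrsim N$ for $N\ge N_0$.

For $M\le N$ we have $(M-|h|)_+\le(M/N)(N-|h|)_+$. So \eqref{Vii} also gives
\begin{equation}\label{mono}
V_{ii}(M)\le(M/N)V_{ii}(N)+O(1).
\end{equation}
From now on $N\ge\ln^2n$. By stationarity, $\Var(S_i(N)-S_i(k))=V_{ii}(N-k)$. Thus \eqref{mono} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{near}
|V_{ij}(k)-V_{ij}(N)|\lesssim V/\sqrt{\ln n},\qquad N-H\le k\le N .
\end{equation}

\emph{Step 2: expectation.} Let $M\in\{N-H,N\}$ and $d_i=d_{i,M}$. Put $J_M[\psi]=\langle\psi(d_i\overline{d_j})^2\rangle$ and
\[
f_{ij}(\theta)=\E\,d_i(\theta)\overline{d_j(\theta)}=\sum_h(M-|h|)_+\sigma_{ij}(h)e^{\ii h\theta}.
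\]
The Gaussian fourth moment formula gives
\[
\E J_M[\psi]=2\langle\psi f_{ij}^2\rangle+\big\langle\psi\;\E[d_i^2]\;\overline{\E[d_j^2]}\big\rangle .
\]
The polynomial $\E[d_i^2]$ has at most $2N$ coefficients. Each has the form $\int(\sin lx/\sin x)F_{ii}(dx)$ with $l\le N$. By the bound on arcs in Lemma \ref{lem:basic}(b), its absolute value is at most
\[
\int\min\{N,|\sin x|^{-1}\}\,F_{ii}(dx)\lesssim\Lambda\ln n .
\]
By Parseval's identity, the second term of $\E J_M[\psi]$ is $O(N\Lambda^2\ln^2n)$.

Let $\psi_l$ be the Fourier coefficients of $\psi$, and put $a_h=(M-|h|)_+$. Then
\[
\langle\psi f_{ij}^2\rangle=\sum_{h,h'}\psi_{h-h'}\,a_ha_{h'}\,\sigma_{ij}(h)\sigma_{ij}(h').
\]
Write $a_ha_{h'}=\frac12(a_h^2+a_{h'}^2)-\frac12(a_h-a_{h'})^2$. Since $\psi$ has bounded degree, the last part contributes $O(N)$. The first part contributes $\sum_ha_h^2\sigma_{ij}(h)\sigma_{ij}[\psi](h)$. Now
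\[
a_h^2=\sum_{k=1}^M\big[(k-|h|)_++(k-1-|h|)_+\big],
\]
so \eqref{Vij} gives
\begin{equation}\label{telescope}
2\langle\psi f_{ij}^2\rangle=\sum_{k=1}^M\big[V_{ij}(k)+V_{ij}(k-1)\big]+O(N).
\end{equation}
Subtract the two values of $M$, and use \eqref{near}, $V\gtrsim\ln^2n$ and $\Lambda^2\le\Delta^2V$. We obtain
\begin{equation}\label{bias}
\Big|\frac{\E J_N[\psi]-\E J_{N-H}[\psi]}{2H}-V_{ij}(N)\Big|\lesssim V\Big(\frac1{\sqrt{\ln n}}+\Delta^2\ln^3n\Big).
\end{equation}

\emph{Step 3: fluctuation.} We have
\begin{equation}\label{three}
\langle\phi_i^2f_{ii}^2\rangle\lesssim NV_{ii}(N),\qquad\sup f_{ii}\lesssim N\Lambda,\qquad\langle f_{ii}\rangle\lesssim N .
\end{equation}
The first bound follows from \eqref{telescope} with $i=j$ and \eqref{mono}, the second from Lemma \ref{lem:basic}(b), and the third from $\langle f_{ii}\rangle=M\sigma_{ii}(0)$.

Regard $J_M[\psi]$ as a polynomial in the variables $Y_i^1(l),Y_j^1(l)$, $l\le M$. Its partial derivatives are Fourier coefficients of $2\psi d_i\overline{d_j}^{\,2}$ or of $2\psi d_i^2\overline{d_j}$, or sums of the two when $i=j$. Bessel's inequality, Gaussian moment bounds and \eqref{three} give
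\[
\E|\nabla J_M[\psi]|^2\lesssim\big\langle\psi^2f_{ii}f_{jj}(f_{ii}+f_{jj})\big\rangle
\lesssim N\Lambda\,\big\langle|\phi_i|f_{ii}\,|\phi_j|f_{jj}\big\rangle\lesssim N^2\Lambda V .
\]
The covariance matrix of these variables has norm $O(\Lambda)$. By the Gaussian Poincar\'e inequality,
\begin{equation}\label{fluct}
\E|J_M[\psi]-\E J_M[\psi]|\lesssim N\Lambda\sqrt V\le\Delta NV .
\end{equation}

\emph{Step 4: estimated weights.} Put $\varepsilon_i=\max_u|\bar Z_i^u(N)/\E\bar Z_i^u(N)-1|$. Lemma \ref{lem:basic}(b) and hypercontractivity give $\|\varepsilon_i\|_4^2\lesssim\Lambda/N$. Since $V_{ii}(N)\lesssim N^2$, we have $\Lambda/N\lesssim\Delta$. So the event $\mathcal E=\{\varepsilon_i,\varepsilon_j\le1/2\}$ fails with probability $O(\Delta)$.

On $\mathcal E$ we have $\sup|\hat\phi_i-\phi_i|\lesssim\varepsilon_i$. Put $x_i=\langle\phi_i^2|d_i|^4\rangle^{1/2}$ and $y_i=\varepsilon_i\langle|d_i|^4\rangle^{1/2}$. Then, on $\mathcal E$,
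\[
|J_M[\hat\phi_i\hat\phi_j]-J_M[\psi]|\lesssim x_iy_j+y_ix_j+y_iy_j .
\]
By \eqref{three}, $\E x_i^2\lesssim NV_{ii}(N)$ and
\[
\E y_i^2\lesssim\|\varepsilon_i\|_4^2\,\langle f_{ii}^2\rangle\lesssim N\Lambda^2\le\Delta^2NV_{ii}(N).
\]
Therefore
\begin{equation}\label{plug}
\E\big[\mathbf 1_{\mathcal E}\,|J_M[\hat\phi_i\hat\phi_j]-J_M[\psi]|\big]\lesssim(\Delta+\Delta^2)NV .
\end{equation}

We may assume $\Delta\le\ln^{-2}n$, since otherwise the claim is trivial. The right side of \eqref{bias} is then $O(V/\sqrt{\ln n})$. After division by $2H$, the errors in \eqref{fluct} and \eqref{plug} have mean $O(V\Delta\ln n)$. By Markov's inequality, they exceed $V/\sqrt{\ln n}$ with probability $O(\Delta\ln^{3/2}n)$. Dividing by $N^2$ proves the theorem.
\end{proof}

\end{document}
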